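\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BCR}{\mathrm{BCR}}
\newcommand{\BSR}{\overline{\mathrm{BSR}}}

\title{Posterior Sampling-Based Bayesian Optimization:\\ A Simpler Proof of the Tighter Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling (TS) and the probability of improvement from the maximum of a sample path (PIMS) are tuning-free methods for Bayesian optimization.
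Takeno, Inatsu, Karasuyama, and Takeuchi bounded their Bayesian cumulative regret by $O(\sqrt{T\gamma_T\log|\cX|})$ on finite domains and by $O(\sqrt{T\gamma_T\log T})$ on continuous domains.
We derive all five of their main theorems, with smaller constants, from one pointwise bound on the posterior sample path.
PIMS is reduced to TS by evaluating its acquisition function at the point that TS would query.
For continuous domains, we represent each cell of a grid by its point of least posterior variance, so that the posterior standard deviation causes no discretization error.
The proof needs neither the equivalence of PIMS with an upper confidence bound rule nor a Lipschitz estimate for the posterior standard deviation.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes a costly function $f$ by placing a Gaussian process (GP) prior on it and choosing each query through an acquisition function (AF).
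A standard guarantee for an AF is a bound on its Bayesian cumulative regret (BCR) in terms of the maximum information gain $\gamma_T$.
For Thompson sampling (TS) on a finite domain $\cX$, \citet{RV14} obtained the order $\sqrt{T\gamma_T\log(|\cX|T)}$.

\citet{T24} removed $T$ from the logarithm.
They proved that both TS and the probability of improvement from the maximum of a sample path (PIMS) satisfy
\begin{equation}\label{eq:target}
\BCR_T\le\sqrt{C_1C_2T\gamma_T},\qquad
C_1=\frac{2}{\log(1+\sigma^{-2})},\qquad C_2=2+2\log(|\cX|/2),
\end{equation}
where $\sigma^2$ is the noise variance.
They also treated both algorithms on continuous domains.
Their proofs use a separate moment lemma for each algorithm and a separate discretization argument for each of three continuous bounds.

This paper obtains all of these results from an inequality that does not involve the AF.
If $g_t$ is a posterior sample path, and $\mu_{t-1}$ and $\sigma_{t-1}$ are the posterior mean and standard deviation, then
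\begin{equation}\label{eq:envelope}
g_t(x)-\mu_{t-1}(x)\le W_t\,\sigma_{t-1}(x)+\Delta_t\qquad\text{for all }x\in\cX,
\end{equation}
where $\EE[W_t^2]$ is logarithmic and $\EE[\Delta_t]$ is small.
On a finite domain, one can take $\Delta_t=0$.

On a continuous domain, the difficulty is that a grid produces the standard deviation at a grid point, whereas $\gamma_T$ controls it at the query.
Existing proofs for TS estimate the difference between the two.
We instead choose the grid points after seeing the data, so that the difference has the right sign and can be dropped.

The contributions are the following; Table~\ref{tab:summary} lists the bounds.
\begin{enumerate}
\item We prove \eqref{eq:envelope} by elementary means. The two bounds for TS follow by substituting the query for $x$.
\item We deduce the three bounds for PIMS from the same instance of \eqref{eq:envelope}, with no further tail estimate or discretization.
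\end{enumerate}
Each theorem below implies the theorem with the same number in \citet{T24}.
All lemmas that we use are proved here.

\begin{table}[t]
\centering\small
\begin{tabular}{l|cc|cc}
\toprule
&\multicolumn{2}{c|}{\citet{T24}}&\multicolumn{2}{c}{This paper}\\
Theorem&$A$&$S$&$A$&$S$\\ \midrule
3.1, 4.1: both, finite&$0$&$2\log|\cX|+\kappa$&$0$&$2\log|\cX|+\frac12$\\[2pt]
3.2: TS, continuous&$\frac{\pi^2}{3}+\frac{\pi^2}{6}\sqrt S$&$2d\log\lceil drLT^2\rceil+\kappa$&$BT/\tau$&$2d\log\tau+\frac12$\\[2pt]
4.2: PIMS, continuous&$\frac{\pi^2}{6}$&$2d\log\lceil drL'\rho_TT^2\rceil+\kappa$&$\rho_TBT/\tau$&$2d\log\tau+\frac12$\\[2pt]
4.3: PIMS, simple regret&$\frac{\pi^2}{6}$&$2d\log\lceil drL'T^2\rceil+\kappa$&$BT/\tau$&$2d\log\tau+\frac12$\\
\bottomrule
\end{tabular}
\caption{Bounds $A+\sqrt{C_1ST\gamma_T}$ on $\BCR_T$, or on $T\,\BSR_T$ in the last row.
Here $\kappa=2-2\log2\approx0.61$, the integer $\tau\ge1$ is arbitrary, and $a,b,d,r,B,\rho_T$ are defined in Section~\ref{sec:background}.
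The earlier bounds use $L'=b(\log(ad)+\sqrt\pi/2)$ and $L=\max\{L_\sigma,b(\sqrt{\log(ad)}+\sqrt\pi/2)\}$, where $L_\sigma$ is a Lipschitz constant of the posterior standard deviation.}
\label{tab:summary}
\end{table}

\section{Background}\label{sec:background}

\subsection{Problem Statement}

Let $f\sim\mathcal{GP}(0,k)$ on $\cX\subset\mathbb{R}^d$, with $k(x,x)=1$, and let $f^*=\max_{\cX}f$.
Stationarity is not needed.
In round $t$, an algorithm queries $x_t$ and observes $f(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma^2>0$.
The initial dataset $\cD_0$ consists of $n_0\ge0$ such observations, at inputs chosen independently of $f$ and the noise.
After round $t$, the dataset $\cD_t$ has size $n_t=n_0+t$.
Given $\cD_t$, the function $f$ is a GP with mean and variance
\[
\mu_t(x)=k_t(x)^\top(K_t+\sigma^2I)^{-1}y,\qquad
\sigma_t^2(x)=1-k_t(x)^\top(K_t+\sigma^2I)^{-1}k_t(x).
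\]
Here $y$ lists the observations, $K_t$ is the kernel matrix of the observed inputs, and $k_t(x)$ lists their kernel values with $x$.

The domain is either finite or satisfies the following condition, as in \citet{T24}.

\begin{assumption}\label{as:cont}
The set $\cX\subset[0,r]^d$ is compact and convex, and $f$ has differentiable sample paths.
For some $a\ge1$ and $b>0$,
\[
\Pr\Bigl(\sup_{x\in\cX}|\partial_jf(x)|>v\Bigr)\le a\,e^{-v^2/b^2}\qquad(v>0,\ 1\le j\le d).
\]
\end{assumption}

Under this assumption, we write $B=bdr\sqrt{1+\log(ad)}$.
In both settings $\EE[\max_\cX|f|]<\infty$, and $k$, $\mu_t$, and $\sigma_t$ are continuous.
Ties in all optimizations are broken by a fixed measurable rule.
We write $z_+=\max\{z,0\}$.

\subsection{Performance Measure}

With $\hat x_t\in\argmax_{\cX}\mu_{t-1}$, the BCR and the Bayesian simple regret of the recommendation are
\[
\BCR_T=\sum_{t=1}^T\EE[f^*-f(x_t)],\qquad \BSR_T=\EE[f^*-f(\hat x_T)].
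\]
Both algorithms draw a path $g_t$ from the posterior, independently of $f$ given $\cD_{t-1}$, and compute $x_t$ from $\cD_{t-1}$ and $g_t$.
The maximum $g_t^*=\max_\cX g_t$ has the law of $f^*$, and $\EE[f(x_t)\mid\cD_{t-1},g_t]=\mu_{t-1}(x_t)$.
Hence
\begin{equation}\label{eq:matching}
\BCR_T=\sum_{t=1}^T\EE[g_t^*-\mu_{t-1}(x_t)].
\end{equation}

The maximum information gain is the largest mutual information between $f$ and $T$ noisy observations, with repeated inputs allowed:
\[
\gamma_T=\max_{u_1,\dots,u_T\in\cX}\tfrac12\log\det\bigl(I+\sigma^{-2}[k(u_i,u_j)]_{i,j}\bigr).
\]
We use two standard facts, which the earlier proofs also use \citep[see][]{S10,MK18}.
Appendix~\ref{app:aux} proves them.

\begin{lemma}\label{lem:variance}
For every sequence of queries,
\begin{enumerate}
\item[(i)] $\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C_1\gamma_T$;
\item[(ii)] $1/\rho_t\le\sigma_t(x)\le1$ for all $x\in\cX$ and $t\ge0$, where $\rho_t=\sqrt{1+n_t/\sigma^2}$.
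\end{enumerate}
\end{lemma}

If $W_1,\dots,W_T$ are any random variables with $\EE[W_t^2]\le S$, then (i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sum}
\EE\sum_{t=1}^TW_t\,\sigma_{t-1}(x_t)
\le\Bigl(\EE\sum_{t=1}^TW_t^2\Bigr)^{1/2}\Bigl(\EE\sum_{t=1}^T\sigma_{t-1}^2(x_t)\Bigr)^{1/2}
\le\sqrt{C_1ST\gamma_T}.
\end{equation}

\subsection{Related Work}

The use of $\gamma_T$ and of grids under Assumption~\ref{as:cont} comes from \citet{S10}, and the distributional identity behind \eqref{eq:matching} from \citet{RV14}.
\citet{T23} obtained the bound in \eqref{eq:target} for a randomized upper confidence bound (UCB) rule.
They also bounded the grid error of $f$ by its expected Lipschitz constant, as we do.
PIMS coincides with the one-sample form of max-value entropy search \citep{WJ17}.
We retain the steps \eqref{eq:matching} and \eqref{eq:sum} from \citet{T24}; general versions appear in \citet{T25} and \citet{STT26}.

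The closest later work is \citet{Z26}, who calls the positive part of $\sup_x(f(x)-\mu_{t-1}(x))/\sigma_{t-1}(x)$ the posterior width and uses a draw of it as the coefficient of a new UCB rule.
On finite domains, our $W_t$ is such a draw, and Remark~4.2 of that paper bounds its second moment by $C_2$ through a union bound.
Thus our additions in the finite case are limited to the direct comparison of PIMS with TS and a sharper moment calculation.
On cubes, Zheng bounds the width for squared exponential and Mat\'ern kernels through entropy estimates and Gaussian concentration.
This yields a better order for the squared exponential kernel, but not the explicit constants of Table~\ref{tab:summary}.
Allowing the remainder $\Delta_t$ in \eqref{eq:envelope} lets us avoid those tools.

For TS on continuous domains, \citet{T24} pointed out that the argument of \citet{K18} does not account for the difference between the variance at a query and at its grid point.
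They closed this gap with the kernel-specific Lipschitz theorem of \citet[Theorem~E.4]{K22}.
\citet{TI26} and \citet{STT26} use the same theorem, and \citet{T26} uses a version for kernels with a Lipschitz canonical metric.
The uniform error bounds of \citet{L19} have the shape of \eqref{eq:envelope}, but rely on moduli of continuity of the posterior mean and standard deviation.

Two devices below are classical: bounding a maximum by a threshold plus the sum of the excesses \citep{LR76}, and symmetrization.
A point of least variance also appears in frequentist analyses of TS, where it is chosen among the unsaturated arms \citep{AG13,CG17}.
We are not aware of its use to represent the cells of a discretization.

\section{Simpler Proof of the BCR Bounds for TS}

Let $z_t\in\argmax_{\cX}g_t$, and let $h_t=g_t-\mu_{t-1}$ be the centered sample path.
TS queries $x_t=z_t$, so the $t$-th term of \eqref{eq:matching} is $\EE[h_t(x_t)]$.

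\subsection{Regret Analysis}

We start with a Gaussian moment bound.

\begin{lemma}\label{lem:max}
If $Z_1,\dots,Z_N$ are standard normal variables with arbitrary dependence, then
\[
\EE\Bigl[\max_i(Z_i)_+^2\Bigr]\le2\log N+\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put $s=2\log N$. Then $\max_i(Z_i)_+^2\le s+\sum_i(Z_i^2-s)\mathbf 1\{Z_i>\sqrt s\}$.
Let $\phi$ be the standard normal density.
The substitution $z=\sqrt{s+w^2}$ has $dz/dw\le1$ and $\phi(z)=\phi(w)/N$, so each of the $N$ summands has expectation
\[
\int_{\sqrt s}^\infty(z^2-s)\phi(z)\,dz\le\frac1N\int_0^\infty w^2\phi(w)\,dw=\frac1{2N}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:TSfinite}
Let $\cX$ be finite and $S=2\log|\cX|+\frac12$. Then TS satisfies $\BCR_T\le\sqrt{C_1ST\gamma_T}$.
\end{theorem}

\begin{proof}
Let $W_t=\max_{x\in\cX}\bigl(h_t(x)/\sigma_{t-1}(x)\bigr)_+$.
Given $\cD_{t-1}$, each ratio is standard normal, so $\EE[W_t^2]\le S$ by Lemma~\ref{lem:max}.
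Since $h_t(x_t)\le W_t\sigma_{t-1}(x_t)$, the claim follows from \eqref{eq:matching} and \eqref{eq:sum}.
\end{proof}

We now turn to continuous domains.
The next lemma is the only discretization argument in this paper.

\begin{lemma}\label{lem:envelope}
Let Assumption~\ref{as:cont} hold, and let $\tau\ge1$ be an integer.
For each $t$, there are random variables $W_t,\Delta_t\ge0$ such that
\[
h_t(x)\le W_t\,\sigma_{t-1}(x)+\Delta_t\quad\text{for all }x\in\cX,\qquad
\EE[W_t^2]\le2d\log\tau+\tfrac12,\qquad \EE[\Delta_t]\le B/\tau.
\]
\end{lemma}

\begin{proof}
Cover $[0,r]^d$ by $\tau^d$ closed cubes of side $r/\tau$, and call their nonempty intersections with $\cX$ cells.
For a function $\psi$, let $\osc(\psi)$ be the supremum of $|\psi(x)-\psi(x')|$ over pairs in a common cell. This is a seminorm.
Let $u_i$ \emph{minimize $\sigma_{t-1}$ over the $i$-th cell}, and put
\[
W_t=\max_i\bigl(h_t(u_i)/\sigma_{t-1}(u_i)\bigr)_+,\qquad \Delta_t=\osc(h_t).
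\]
For $x$ in the $i$-th cell,
\[
h_t(x)\le h_t(u_i)+\Delta_t\le W_t\,\sigma_{t-1}(u_i)+\Delta_t\le W_t\,\sigma_{t-1}(x)+\Delta_t.
\]
The points $u_i$ depend only on $\cD_{t-1}$.
Given $\cD_{t-1}$, the at most $\tau^d$ ratios in $W_t$ are therefore standard normal, and Lemma~\ref{lem:max} bounds $\EE[W_t^2]$.

To bound $\Delta_t$, reflect $g_t$ about the posterior mean.
By Gaussian symmetry, $g_t'=\mu_{t-1}-h_t$ is also a posterior sample path, so $g_t$ and $g_t'$ both have the unconditional law of $f$.
Since $h_t=(g_t-g_t')/2$, we get $\EE[\Delta_t]\le\EE[\osc(f)]$.
Cells are convex, so $\osc(f)\le\Lambda dr/\tau$, where $\Lambda=\max_j\sup_\cX|\partial_jf|$.
Finally, Assumption~\ref{as:cont} gives
\[
(\EE\Lambda)^2\le\EE[\Lambda^2]\le b^2\int_0^\infty\min\{1,ad\,e^{-v}\}\,dv=b^2\bigl(1+\log(ad)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:TScont}
Let Assumption~\ref{as:cont} hold, let $\tau\ge1$ be an integer, and let $S=2d\log\tau+\frac12$. Then TS satisfies
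\[
\BCR_T\le BT/\tau+\sqrt{C_1ST\gamma_T}.
\]
\end{theorem}

\begin{proof}
Take $x=x_t$ in Lemma~\ref{lem:envelope}, and apply \eqref{eq:matching} and \eqref{eq:sum}.
\end{proof}

The algorithm does not use $\tau$, so $\tau$ may depend on the horizon.
For example, $\tau=\lceil BT\rceil$ makes the first term at most $1$.

\section{Simpler Proof of the Bayesian Regret Bounds for PIMS}

PIMS queries the point at which $f$ is most likely to exceed the sampled maximum, that is,
\[
x_t\in\argmin_{x\in\cX}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.
\]

\subsection{Regret Analysis}

The TS point $z_t$ is a candidate in this minimization, and $g_t^*-\mu_{t-1}(z_t)=h_t(z_t)$. Therefore
\begin{equation}\label{eq:compare}
g_t^*-\mu_{t-1}(x)\le\frac{h_t(z_t)}{\sigma_{t-1}(z_t)}\,\sigma_{t-1}(x)\qquad\text{for }x\in\{x_t,z_t\}.
\end{equation}
We need no other property of PIMS.
The bounds on $h_t$ from the previous section still apply, because they do not depend on the rule that selected the earlier queries.

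\begin{theorem}\label{thm:PIMSfinite}
In the setting of Theorem~\ref{thm:TSfinite}, PIMS satisfies $\BCR_T\le\sqrt{C_1ST\gamma_T}$.
\end{theorem}

\begin{proof}
With $W_t$ as in the proof of Theorem~\ref{thm:TSfinite}, inequality \eqref{eq:compare} gives $g_t^*-\mu_{t-1}(x_t)\le W_t\sigma_{t-1}(x_t)$.
Apply \eqref{eq:matching} and \eqref{eq:sum}.
\end{proof}

On continuous domains, we insert Lemma~\ref{lem:envelope} at $z_t$ into \eqref{eq:compare} and obtain
\begin{equation}\label{eq:pims}
g_t^*-\mu_{t-1}(x)\le W_t\,\sigma_{t-1}(x)+\Delta_t\,\frac{\sigma_{t-1}(x)}{\sigma_{t-1}(z_t)}\qquad\text{for }x\in\{x_t,z_t\}.
\end{equation}

\begin{theorem}\label{thm:PIMScont}
In the setting of Theorem~\ref{thm:TScont}, PIMS satisfies
\[
\BCR_T\le\rho_TBT/\tau+\sqrt{C_1ST\gamma_T}.
\]
\end{theorem}

\begin{proof}
Take $x=x_t$ in \eqref{eq:pims}.
The ratio of standard deviations is at most $\rho_T$ by Lemma~\ref{lem:variance}(ii).
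Apply \eqref{eq:matching} and \eqref{eq:sum}.
\end{proof}

For the simple regret we may use either point in \eqref{eq:pims}, which removes $\rho_T$.

\begin{theorem}\label{thm:PIMSsimple}
In the setting of Theorem~\ref{thm:TScont}, PIMS satisfies
\[
\BSR_T\le B/\tau+\sqrt{C_1S\gamma_T/T}.
\]
\end{theorem}

\begin{proof}
In \eqref{eq:pims}, let $x$ be whichever of $x_t$ and $z_t$ has the smaller posterior variance.
Since $\mu_{t-1}(\hat x_t)\ge\mu_{t-1}(x)$,
\[
\BSR_t=\EE[g_t^*-\mu_{t-1}(\hat x_t)]\le\EE[W_t\,\sigma_{t-1}(x_t)+\Delta_t].
\]
For $t\le T$, we have $\EE[f(\hat x_t)]=\EE[\mu_{T-1}(\hat x_t)]\le\EE[\mu_{T-1}(\hat x_T)]=\EE[f(\hat x_T)]$, so $\BSR_T\le\BSR_t$.
Average over $t\le T$ and apply \eqref{eq:sum}.
\end{proof}

\subsection{Relationship with the Original Analysis}

We first check that every bound in the left half of Table~\ref{tab:summary} follows with its stated constants.
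Since $\frac12<\kappa$, Theorems~\ref{thm:TSfinite} and~\ref{thm:PIMSfinite} imply \eqref{eq:target}.
For continuous domains, put $q=\log(ad)\ge0$. Then
\[
\sqrt{1+q}\le1+\min\{q,\sqrt q\}\le\frac2{\sqrt\pi}\Bigl(\frac{\sqrt\pi}2+\min\{q,\sqrt q\}\Bigr),
\qquad\text{so}\qquad B\le\frac2{\sqrt\pi}\,dr\min\{L,L'\}.
\]
In Theorems~\ref{thm:TScont}, \ref{thm:PIMScont}, and~\ref{thm:PIMSsimple}, take $\tau=\lceil drLT^2\rceil$, $\lceil drL'\rho_TT^2\rceil$, and $\lceil drL'T^2\rceil$, respectively.
In each case our $S$ is smaller than the earlier one, and our $A$ is at most $2/(\sqrt\pi\,T)<\pi^2/6$ for every $T\ge1$.

The following parts of the proofs in \citet{T24} are no longer needed.
\begin{itemize}
\item Their moment bound for TS passes through a confidence band, a generalized quantile function, and inverse transform sampling (their Lemmas~3.1 and~3.2). Lemma~\ref{lem:max} replaces these steps with one integral.
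\item Their moment bound for PIMS passes through an equivalence with UCB, an identity for the tail of the optimized AF, and a tail integration (their Lemmas~A.1, D.5, and~4.1). Inequality \eqref{eq:compare} replaces all three.
\item Their continuous bound for TS uses the Lipschitz theorem for $\sigma_{t-1}$ and a grid estimate derived from it (their Lemmas~3.3 and~D.4). The choice of $u_i$ removes both, together with $L_\sigma$, the restriction to kernels covered by that theorem, and the term $\frac{\pi^2}{6}\sqrt S$.
\item Their continuous bounds for PIMS introduce an auxiliary PIMS query on a grid and decompose the regret around it, once for each kind of regret. Here both bounds come from \eqref{eq:pims}.
\end{itemize}

\section{Conclusion}

The Bayesian regret bounds of \citet{T24} for TS and PIMS follow from the single bound \eqref{eq:envelope}, evaluated at the maximizer of the sample path.
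Representing cells by points of least posterior variance makes this bound elementary on continuous domains as well as finite ones.

\paragraph{Limitations and Future Works}
We improve the constants but not the rates.
Like the original analysis, ours assumes a known prior, exact posterior sampling, and exact optimization of the AF.
We do not know whether the factor $\rho_T$ in Theorem~\ref{thm:PIMScont} can be removed.

\appendix

\section{Proof of the Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
(i) This is the argument of \citet{S10}.
Let $v_t$ be the posterior variance at $x_t$ computed from $x_1,\dots,x_{t-1}$ alone, without $\cD_0$.
Additional observations reduce the variance, so $\sigma_{t-1}^2(x_t)\le v_t\le1$.
Concavity gives $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$.
The successive Schur complements of $\sigma^2I+[k(x_i,x_j)]_{i,j\le T}$ are $\sigma^2+v_t$. Hence
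\[
\log(1+\sigma^{-2})\sum_{t=1}^Tv_t\le\sum_{t=1}^T\log(1+\sigma^{-2}v_t)
=\log\det\bigl(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le T}\bigr)\le2\gamma_T.
\]

(ii) The upper bound is immediate. For the lower bound, write $p=k_t(x)$, so that $\|p\|^2\le n_t$.
The matrix $K_t-pp^\top$ is the Schur complement of $k(x,x)=1$ in a kernel matrix, and is thus positive semidefinite.
Therefore
\[
\sigma_t^2(x)\ge1-p^\top(pp^\top+\sigma^2I)^{-1}p=\frac{\sigma^2}{\sigma^2+\|p\|^2}\ge\rho_t^{-2}.\qedhere
\]
\end{proof}

\end{document}
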